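# Global Convergence of Policy Gradient Under Time Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic policy search commonly maximizes the undiscounted return of $T$-step episodes over policies that do not observe the clock. Existing global convergence results do not cover this objective. We study it in finite Markov decision processes (MDPs) with a fully supported initial distribution. If the deterministic policies are aperiodic and the reward avoids finitely many hyperplanes, then for all large $T$ the return is gradient dominated and its only critical point is the Blackwell optimal policy. Projected policy gradient reaches that policy from every initialization in $O(T^4)$ iterations. No ergodicity, communication or uniform mixing is assumed. Neither hypothesis can be dropped: without either one, a fixed MDP can have critical points with regret $\Omega(T)$ at arbitrarily large $T$. We also show that the required episode length cannot be bounded in terms of the size and diameter of the MDP.

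## 1 Introduction

Policy search is often run on episodes that are cut off after a fixed number $T$ of steps. The objective is the undiscounted sum of rewards, and the same policy is used at every step. This is the setting of episodic REINFORCE [1], and of evolution strategies and random search on control benchmarks [2, 3]. Pardo et al. [4] pointed out that hiding the remaining time makes the task partially observed, and showed experimentally that this can harm learning.

The global convergence theory of policy gradient addresses other objectives. For the discounted return, Agarwal et al. [5] prove gradient domination and Xiao [6] sharpens the resulting rates. For finite horizons, Bhandari and Russo [7] and Klein et al. [8] give the policy separate parameters at each time step. For the average reward, Kumar et al. [9] treat ergodic MDPs and Lee and Ryu [10] treat multichain MDPs. In each case, a greedy improvement of a policy stays in the policy class. This fails under a time limit, because the greedy action depends on the remaining time.

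This leaves a basic question, which to our knowledge has been open: *in a fixed MDP, are all critical points of the time-limited return nearly optimal once the episodes are long enough?* The return per step converges to the average reward, but not uniformly over policies. However large $T$ is, a policy that plays some actions with probability of order $1/T$ can evolve on the time scale of the whole episode. Different states are then visited at different stages of the episode, and the gradient evaluates them under different horizons.

In this work, we answer the question. We unroll the gradient into state-dependent averages over the remaining time, and pass to a continuous-time limit using a spectral bound that holds uniformly over policies. In that limit, first-order optimality becomes a mean-value property, and a maximum principle shows that slow dynamics can occur only when rewards are tied. We make three contributions.

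**Theoretically**, we prove that for aperiodic MDPs with generic rewards, the time-limited return has a single critical point for all large $T$. Its regret against all clock-aware policies is bounded independently of $T$. The MDP may be multichain.

**Algorithmically**, we show that projected policy gradient finds this point exactly, even with inexact gradients. Randomizing the time limit and perturbing the rewards extends the guarantee to every finite MDP.

**Constructively**, we show that the answer is negative without these hypotheses. Periodicity and tied rewards each produce critical points with linear regret, and no episode length suffices for all three-state MDPs of bounded diameter.

## 2 Preliminaries

### 2.1 Notation

The state and action sets $\mathcal S$ and $\mathcal A$ are finite, with sizes $S\ge2$ and $A$. Distributions on states are row vectors, and functions of the state are column vectors. We write $\|\cdot\|$ for the maximum norm of a function and for the induced matrix norm, so stochastic matrices have norm one. The Euclidean norm is $\|\cdot\|_2$, and $e_i$ is a standard basis vector.

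### 2.2 Time-Limited Markov Decision Processes

An MDP has a transition kernel $P(s'|s,a)$, rewards $r(s,a)\in[0,1]$ and an initial distribution $\mu$. We write $P_av(s)=\sum_{s'}P(s'|s,a)v(s')$. A *policy* is a time-independent table $\pi(a|s)$, and $\Pi$ is the product of simplices formed by all policies. Deterministic policies are denoted by $\sigma$.

A policy induces a transition matrix $P_\pi$ and a reward vector $r_\pi$. Its values with $k$ steps remaining and its *time-limited return* are
$$
V_k=\sum_{t=0}^{k-1}P_\pi^tr_\pi,\qquad Q_k(s,a)=r(s,a)+P_aV_{k-1}(s),\qquad J_T(\pi)=\mu V_T. \tag{1}
$$
Let $J_T^\star$ be the best $T$-step return of any strategy, allowing dependence on time and history. The *regret* of $\pi$ is $\operatorname{Reg}_T(\pi)=J_T^\star-J_T(\pi)$.

We recall some average-reward notions [11]. Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The *gain* is $g_\pi=P_\pi^\infty r_\pi$. The *bias* $h_\pi$ is the unique solution of $g_\pi+h=r_\pi+P_\pi h$ with $P_\pi^\infty h=0$. Telescoping gives
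$$
V_k=kg_\pi+h_\pi-P_\pi^kh_\pi. \tag{2}
$$
A policy is *Blackwell optimal* if it is optimal for every discount factor sufficiently close to one [12].

A *flow* is a distribution $\nu$ on state–action pairs with $\sum_a\nu(s',a)=\sum_{s,a}\nu(s,a)P(s'|s,a)$ for all $s'$. It is *pure* if it is the invariant state–action distribution of a deterministic policy on one of its recurrent classes. Every flow is a convex combination of pure flows. Indeed, its support contains that of a pure flow, so we can subtract the largest possible multiple and repeat.

## 3 Optimization Landscape of the Time-Limited Return

The return is a polynomial in the entries of $\pi$. With $d_t=\mu P_\pi^t$, the product rule gives
$$
\frac{\partial J_T}{\partial\pi(a|s)}=\sum_{t=0}^{T-1}d_t(s)\,Q_{T-t}(s,a). \tag{3}
$$

**Definition 3.1 (Critical point).** The *gap* of $\pi$ is $G_T(\pi)=\max_{\pi'\in\Pi}\langle\nabla J_T(\pi),\pi'-\pi\rangle$. A policy is a *critical point* if its gap is zero.

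Every local maximum is a critical point. Define the visit counts, time weights and *averaged advantages* of $\pi$ by
$$
N(s)=\sum_{t<T}d_t(s),\qquad w_t(s)=\frac{d_t(s)}{N(s)},\qquad D(s,a)=\sum_{t<T}w_t(s)\big(Q_{T-t}(s,a)-V_{T-t}(s)\big). \tag{4}
$$
Then $\sum_a\pi(a|s)D(s,a)=0$ at every state, and
$$
G_T(\pi)=\sum_sN(s)\max_aD(s,a). \tag{5}
$$

**Remark 3.1 (State-dependent clocks).** Discounting corresponds to a geometric episode length, for which the remaining time has the same law at every state. In (4), this law depends on the state. Two states can therefore each judge the other to be worse, which invalidates the usual policy improvement argument.

### 3.1 Main Result

We use three assumptions.

**Assumption 3.1 (Initial distribution).** $\mu_{\min}:=\min_s\mu(s)>0$.

**Assumption 3.2 (Aperiodicity).** Every recurrent class of every deterministic policy is aperiodic.

**Assumption 3.3 (No ties).** The following hold for all deterministic $\sigma$ and all $(s,a)$.

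- (a) Distinct pure flows $\nu$ have distinct mean rewards $\langle\nu,r\rangle$.
- (b) If $P_ag_\sigma(s)=g_\sigma(s)$, then $P_aP_\sigma^\infty$ and $P_\sigma^\infty$ have the same row at $s$.
- (c) If $a\ne\sigma(s)$, then $r(s,a)+P_ah_\sigma(s)\ne g_\sigma(s)+h_\sigma(s)$.

Assumption 3.1 is the standard exploration condition of the discounted theory. Assumption 3.2 holds, for example, when every action has a positive probability of leaving the state unchanged. It permits several recurrent classes and randomized policies that mix arbitrarily slowly.

For a fixed kernel, Assumption 3.3 excludes only finitely many hyperplanes of reward vectors. In (a), the normal is a difference of two pure flows. In (b), a nonzero difference of rows is applied to $r_\sigma$. In (c), the coefficient of $r(s,a)$ is one. The assumption therefore holds for almost every reward.

**Theorem 3.2.** *Under Assumptions 3.1–3.3, there is a unique Blackwell optimal policy $\sigma^\star$. There are constants $c\in(0,1]$, $C$ and $T_0$, depending only on $(P,r,\mu)$, such that the following hold for all $T\ge T_0$.*

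1. *The only critical point of $J_T$ is $\sigma^\star$, and $\operatorname{Reg}_T(\sigma^\star)\le C$.*
2. *Every $\pi\in\Pi$ satisfies*
$$J_T(\sigma^\star)-J_T(\pi)\le \frac Tc\,G_T(\pi).$$
3. *If $G_T(\pi)\le c$, then $D(s,\sigma^\star(s))\ge D(s,a)+c$ for all $s$ and all $a\neq\sigma^\star(s)$.*

The proof is in Appendix C.

*Proof Sketch of Theorem 3.2.* Take a sequence with $T\to\infty$ and $G_T(\pi)\to0$. The powers of $P_\pi$ change by $O(1/t)$ at time $t$, uniformly in $\pi$ (Lemma B.3). Along a subsequence, $P_\pi^{\lfloor xT\rfloor}$ therefore converges to a semigroup $M(x)$, which describes slow motion between frequently visited classes of states.

Staying one more step in such a class earns its gain and pushes the final reward out of the episode. At a critical point these effects balance. The gain of each class is thus an average of the gains that can follow it. A maximum principle, which does not need the averaging weights of different classes to agree, shows that the gain is invariant under $M(x)$.

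Actions that lower the gain then have averaged advantage $-\Omega(T)$ and are almost never played. By Assumption 3.3, the other actions cannot move mass between the classes. The chain consequently settles in $o(T)$ steps, and the averaged advantages converge to the terms of the multichain optimality equations. ∎

For a policy already known to mix quickly, there is a direct and explicit bound. Let $\delta_k$ be the largest total variation distance between two rows of $P_\pi^k$, and put $\tau_\pi=\sum_{k\ge0}\delta_k$.

**Proposition 3.3.** *Under Assumption 3.1 alone, every policy with $\tau_\pi<\infty$ satisfies*
$$
\operatorname{Reg}_T(\pi)\le\frac{T\,G_T(\pi)+5\tau_\pi^2}{\mu_{\min}}.
$$

The proof is in Appendix D. The main work in Theorem 3.2 concerns the policies for which this bound is vacuous.

## 4 Analysis

We now give the consequences of Theorem 3.2 and examine its hypotheses. Table 1 places it beside the known guarantees. The corollaries are proved in Appendix D.

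**Table 1: Critical points under the direct parametrization.** Every row assumes a fully supported initial distribution.

| Objective | Policy | Further conditions | Critical points |
|---|---|---|---|
| Discounted [5] | time-independent | none | optimal |
| Average reward [9] | time-independent | all policies ergodic | optimal |
| $T$ steps [7] | time-indexed | every time–state pair explored | optimal |
| $T$ steps (Theorem 3.2) | time-independent | aperiodic, no ties, $T\ge T_0$ | unique, regret $O(1)$ |
| $T$ steps (Theorem 4.3) | time-independent | periodicity or ties allowed | regret can be $\Omega(T)$ |

**Policy Gradient.** Part 3 of the theorem says that wherever the gap is small, the gradient already identifies $\sigma^\star$. This gives finite termination.

**Corollary 4.1.** *In the setting of Theorem 3.2, let $T\ge T_0$, $L=AT^3$ and $c_1=c\mu_{\min}/\sqrt{2S}$. From any $\pi_0\in\Pi$, run*
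$$
\pi_{i+1}=\operatorname{Proj}_\Pi\big(\pi_i+\widehat\nabla_i/L\big),\qquad\text{where }\ \|\widehat\nabla_i-\nabla J_T(\pi_i)\|_2\le c_1/9 .
$$
*Then $\pi_i=\sigma^\star$ for all $i\ge1+41SAT^4/(c\mu_{\min})^2$.*

Such gradients can be estimated from episodes. Draw $t$ and $a$ uniformly, follow $\pi$ except for playing $a$ at time $t$, and multiply the reward collected from time $t$ onward by $AT\,e_{s_t,a}$. By (3), this vector is unbiased, and its norm is at most $AT^2$. By Hoeffding's inequality, $O(T^4\log(T/\delta))$ episodes per iteration suffice to reach $\sigma^\star$ with probability $1-\delta$.

**Arbitrary MDPs.** A learner can enforce Assumptions 3.2 and 3.3 without knowing or changing the dynamics. Randomizing the time limit by about its square root implements the aperiodicity transformation of Schweitzer [13], and a small reward perturbation removes ties.

**Corollary 4.2.** *Take any finite MDP with $\mu_{\min}>0$ and any $\epsilon>0$. Replace $r$ by $(r+\epsilon U)/(1+\epsilon)$, where $U$ is drawn once, uniformly from $[0,1]^{\mathcal S\times\mathcal A}$. Let $H\sim\operatorname{Bin}(T,1/2)$. Almost surely in $U$, for all large $T$, the objective $\mathbb E_H[J_H(\pi)]$ has a unique critical point. Its gain under the original rewards is within $\epsilon$ of optimal at every state.*

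### 4.1 Lower Bounds on the Regret of Critical Points

The next theorem shows that Assumptions 3.2 and 3.3 are each needed even for sublinear regret. It also limits what can be said about $T_0$. The *diameter* of an MDP is the largest, over ordered pairs of states, of the least expected travel time between them.

**Theorem 4.3.**

- (a) *There is a two-state MDP satisfying Assumptions 3.1 and 3.3 in which $J_T$ has a strict local maximum with regret $\Omega(T)$ for all large odd $T$.*
- (b) *There is a finite MDP with uniform $\mu$ satisfying Assumption 3.2 in which $J_T$ has a critical point with regret $\Omega(T)$ for all large $T$.*
- (c) *For every $\eta\in(0,1)$ and all large $T$, there is an MDP with three states, two actions, uniform $\mu$ and diameter bounded by an absolute constant, satisfying Assumptions 3.1–3.3, in which $J_T$ has a strict local maximum with regret at least $(1-\eta)T$.*

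The proof is in Appendix E. In (a), any delay pushes a large reward past the deadline. In (b), the policy uses tied rewards to build slow clocks whose contributions to the gradient cancel. In (c), the MDP has one transition of probability $4/T$, and two states each refuse to move to the other. The discounted return has no suboptimal critical point in any of these MDPs, for any discount factor [5].

## 5 Conclusion and Future Work

We showed that long episodes remove all spurious critical points of the time-limited return in aperiodic MDPs with generic rewards, and that either periodicity or ties can make this fail. The positive result gives global convergence of undiscounted episodic policy gradient without any connectivity assumption. Two next steps are to bound $T_0$ in terms of the reward gaps and the mixing times of deterministic policies, and to treat softmax parametrizations.

## 6 Limitations

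The constants $c$ and $T_0$ come from a compactness argument and are not explicit. Theorem 4.3(c) shows only that $T_0$ must depend on more than $S$, $A$, $\mu_{\min}$ and the diameter. The critical points in Theorem 4.3(b) need not be local maxima, and we do not know whether ties alone can create local maxima with linear regret. All results concern tabular policies under the direct parametrization.

## A Related Work

**Policy gradient landscapes** are usually analyzed through the performance difference lemma of Kakade and Langford [14], which underlies [5, 6]. Bhandari and Russo [7] identify closure under policy improvement as a key condition for excluding spurious critical points. Finite-horizon guarantees obtain a substitute from time-indexed policies, both in MDPs [7, 8] and in linear quadratic control [15, 16]. The finite termination in Corollary 4.1 follows the classical active-set identification argument for projected gradient methods [24].

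**Policies without a clock** are memoryless policies for a partially observed problem whose hidden state includes the time. Optimizing memoryless policies is NP-hard in general [17]. DeWeese and Qu [18] modify the gradient to escape local optima of restricted policy classes in discounted problems, whereas we keep the gradient unchanged. The weights in (4) are the beliefs of an agent with imperfect recall in the sense of Piccione and Rubinstein [19].

**Markov chains with several time scales** have limiting semigroups that are discontinuous at time zero, as in the singular perturbation theory of Coderch et al. [20]. We need such limits along arbitrary sequences of policies. We obtain them from the eigenvalue bound of Dmitriev and Dynkin [21] and the known link between Ritt's resolvent condition and differences of powers [22, 23].

## B Useful Lemmas

Assumption 3.1 is in force throughout.

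**Lemma B.1.** *For every $\pi$ and $T$, with $G=G_T(\pi)$:*

1. *$D(s,a)\le G/\mu_{\min}$ for all $(s,a)$.*
2. *$\sum_{s,a}N(s)\pi(a|s)|D(s,a)|\le2G$.*
3. *$w_t(s)\le1/(\mu_{\min}(t+1))$. Consequently, for $\epsilon\le1/2$, the times $t\ge(1-\epsilon)T$ have total weight at most $2\epsilon/\mu_{\min}$, and*
$$\bar k(s):=\sum_tw_t(s)(T-t)\ge\mu_{\min}T/8 .$$

*Proof.* Each term of (5) is nonnegative and $N(s)\ge\mu_{\min}$, which gives part 1. Since $D(s,\cdot)$ has mean zero under $\pi(\cdot|s)$, its mean absolute value is at most twice its maximum. This gives part 2.

For $u\le t$ we have $\mu P_\pi^{t-u}\le\mu/\mu_{\min}$ entrywise, so $d_t\le d_u/\mu_{\min}$. Summing over $u\le t$ bounds $w_t(s)$. There are at most $\epsilon T$ times with $(1-\epsilon)T\le t<T$, each of weight at most $2/(\mu_{\min}T)$. Taking $\epsilon=\mu_{\min}/4$ bounds $\bar k(s)$. ∎

**Lemma B.2.** *If $s\ne s'$ and $P_\pi(s,s')>0$, then for all $k\le T$,*
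$$|V_k(s)-V_k(s')|\le\frac{2T}{N(s)P_\pi(s,s')}.$$

*Proof.* Let $\tau$ be the hitting time of $s$ from $s'$. Rewards lie in $[0,1]$, and $0\le V_k(s)-V_{k-u}(s)\le u$ for $u\le k$. The strong Markov property gives $|V_k(s)-V_k(s')|\le\mathbb E[\tau\wedge T]$.

Run the chain from $\mu$ indefinitely. For each transition from $s$ to $s'$ starting before time $T$, consider the following interval spent away from $s$, truncated to length $T$. These intervals are disjoint and lie in $[1,2T)$. Taking expectations gives $N(s)P_\pi(s,s')\,\mathbb E[\tau\wedge T]\le2T$. ∎

**Lemma B.3.** *Under Assumption 3.2, there is a constant $K$ such that $\|P_\pi^{t+1}-P_\pi^t\|\le K/t$ for all $\pi\in\Pi$ and $t\ge1$.*

*Proof.* The constants $K_i$ below do not depend on $\pi$. We first show that every eigenvalue $\lambda$ of every $P_\pi$ satisfies
$$
|1-\lambda|\le K_0(1-|\lambda|). \tag{6}
$$
By [21], every eigenvalue of an $S\times S$ stochastic matrix satisfies $|\operatorname{Im}\lambda|\le\cot(\pi/S)(1-\operatorname{Re}\lambda)$. Hence $|1-\lambda|\le(S+1)(1-\operatorname{Re}\lambda)$. The identity $1-|\lambda|^2=2(1-\operatorname{Re}\lambda)-|1-\lambda|^2$ then gives (6) when $|1-\lambda|\le1/(S+1)$.

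Each recurrent class of $\pi$ contains a recurrent class of a deterministic policy supported by $\pi$, and so is aperiodic. Thus $1$ is the only eigenvalue of $P_\pi$ on the unit circle. As $\pi$ ranges over $\Pi$, the eigenvalues with $|1-\lambda|\ge1/(S+1)$ form a compact subset of the open unit disk. This proves (6).

Next we bound the resolvent $R(z)=(zI-P_\pi)^{-1}$. Let $p(\zeta)$ be an entry of $\zeta\operatorname{adj}((1+\zeta)I-P_\pi)$, a polynomial of degree at most $S$. For real $x>0$ the matrix $xR(1+x)$ is stochastic. Therefore $|p(x)|\le\prod_i(x+|1-\lambda_i|)$, where the $\lambda_i$ are the eigenvalues of $P_\pi$.

By scaling and equivalence of norms on polynomials of degree at most $S$, we have $|p(\zeta)|\le K_1\max_{0\le x\le|\zeta|}|p(x)|$ for complex $\zeta$. For $|z|>1$, we use $|z-\lambda_i|>1-|\lambda_i|$ and (6) to obtain
$$
\|(z-1)R(z)\|\le SK_1\prod_i\frac{|z-1|+|1-\lambda_i|}{|z-\lambda_i|}\le SK_1(1+2K_0)^S=:K_2 .
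$$
Since $(P_\pi-I)R(z)=(z-1)R(z)-I$, it follows that $\|(P_\pi-I)R(z)^3\|\le(K_2+1)K_2^2|z-1|^{-2}$. Finally, Cauchy's formula on the circle of radius $\rho=1+1/t$ gives
$$
\binom{t+2}{2}P_\pi^t(P_\pi-I)=\frac1{2\pi i}\oint z^{t+2}(P_\pi-I)R(z)^3\,dz .
$$
Here $\rho^{t+2}\le8$ and $\frac1{2\pi}\oint|z-1|^{-2}|dz|=\rho/(\rho^2-1)\le t$. The claim follows. ∎

**Lemma B.4.** *Under Assumption 3.2, every sequence $(T,\pi)$ with $T\to\infty$ has a subsequence along which $\pi\to\bar\pi$ and $P_\pi^{\lfloor xT\rfloor}\to M(x)$, uniformly on compact subsets of $(0,\infty)$. The limit has the following properties.*

1. *$M(x)$ is a semigroup of stochastic matrices with real-analytic entries.*
2. *$E=\lim_{x\downarrow0}M(x)$ exists, $E^2=E$, and $EM(x)=M(x)E=M(x)$.*
3. *$EP_{\bar\pi}=E$.*

*Proof.* Lemma B.3 and the Arzelà–Ascoli theorem, applied to the linear interpolations, give a continuous limit. Lemma B.3 also gives $M(x+y)=M(x)M(y)$ and $M(x)P_{\bar\pi}=M(x)$.

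The range of $M(x)$ decreases with $x$ and its kernel increases, so both are constant for small $x$. Call them $\mathcal R$ and $\mathcal N$. Since $M(x)^2$ and $M(x)$ have the same rank for small $x$, we have $\mathbb R^{\mathcal S}=\mathcal R\oplus\mathcal N$, and $M(x)$ is invertible on $\mathcal R$.

Every $M(y)$ is a power of such a matrix, so it too vanishes on $\mathcal N$ and is invertible on $\mathcal R$. On $\mathcal R$, the semigroup extends to a continuous one-parameter group $e^{x\Lambda}$. Thus $M(x)=e^{x\Lambda}E$, where $E$ projects onto $\mathcal R$ along $\mathcal N$. All three properties follow. ∎

## C Proof for Theorem 3.2: Uniqueness of the Critical Point

Consider any sequence with $T\to\infty$ and $G_T(\pi)\to0$, and pass to the subsequence of Lemma B.4. We suppress the sequence index, and all limits are taken along this subsequence.

Since $E$ is stochastic and idempotent, it equals its own Cesàro limit. Let $\mathcal C$ range over its recurrent classes, with invariant distributions $\rho_{\mathcal C}$, and let $\mathcal H$ be their union. The rows of $E$ indexed by $\mathcal C$ equal $\rho_{\mathcal C}$. Every row of $E$, and hence of $M(x)=M(x)E$, is a mixture of the $\rho_{\mathcal C}$. Put
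$$g=Er_{\bar\pi}.$$

**Step 1: A mean-value property.** Let $m_{\mathcal C}(x)$ be the mass that $\mu M(x)$ gives to $\mathcal C$. It is continuous, and $m_{\mathcal C}(0+)\ge\mu_{\min}$. For $s\in\mathcal C$, we have $d_{\lfloor xT\rfloor}(s)\to m_{\mathcal C}(x)\rho_{\mathcal C}(s)$. Bounded convergence gives $N(s)=\Omega(T)$ and
$$
Tw_{\lfloor xT\rfloor}(s)\longrightarrow\omega_{\mathcal C}(x):=\frac{m_{\mathcal C}(x)}{\int_0^1m_{\mathcal C}}\qquad\text{in }L^1[0,1]. \tag{7}
$$
The limit is the same for all $s\in\mathcal C$.

Since $EP_{\bar\pi}=E$, the distribution $\rho_{\mathcal C}(s)\bar\pi(a|s)$ is a flow. Let $\nu$ be any pure flow in its decomposition, with state marginal $\nu_0$. On the support of $\nu$ we have $\bar\pi(a|s)>0$, so Lemma B.1(2) gives $D(s,a)\to0$.

Every transition $s\to s'$ used by $\nu$ has $N(s)P_\pi(s,s')=\Omega(T)$. By Lemma B.2 and $\|V_k-V_{k-1}\|\le1$, the quantities $Q_k(s,a)-V_k(s)$ are bounded on the support of $\nu$, uniformly in $k\le T$. By (7), we can therefore replace $w_t(s)$ in (4) by $w_t(s_0)$, for one fixed $s_0\in\mathcal C$, with error $o(1)$.

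Because $\nu$ is a flow,
$$
\sum_{s,a}\nu(s,a)\big(Q_k(s,a)-V_k(s)\big)=\langle\nu,r\rangle+\nu_0(V_{k-1}-V_k)=\langle\nu,r\rangle-\nu_0P_\pi^{k-1}r_\pi .
$$
Average this identity over $k=T-t$ with weights $w_t(s_0)$, and take the limit. The function $M(y)r_{\bar\pi}=M(y)g=EM(y)g$ is constant on $\mathcal C$. Hence
$$
\langle\nu,r\rangle=\int_0^1\omega_{\mathcal C}(x)\,\big(M(1-x)g\big)(s_0)\,dx .
$$
The right side does not depend on $\nu$. By Assumption 3.3(a), the decomposition contains only one pure flow. Thus $\bar\pi$ is deterministic on $\mathcal C$, and $\mathcal C$ is a recurrent class of $\bar\pi$ with invariant distribution $\rho_{\mathcal C}$. Since $g=\rho_{\mathcal C}r_{\bar\pi}=\langle\nu,r\rangle$ on $\mathcal C$, we have
$$
g(s)=\int_0^1\omega_{\mathcal C}(x)\,\big(M(1-x)g\big)(s)\,dx\qquad(s\in\mathcal C). \tag{8}
$$

**Step 2: The maximum principle.** Let $M_\infty$ be a limit point of $y^{-1}\int_0^yM(x)\,dx$ as $y\to\infty$. Then $M(x)M_\infty=M_\infty$ for every $x>0$, and consequently $EM_\infty=M_\infty^2=M_\infty$. The function $f=g-M_\infty g$ satisfies (8), as well as $Ef=f$ and $M_\infty f=0$.

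Since $f=Ef$, its maximum over $\mathcal S$ is attained at a state $s$ in some class $\mathcal C$. Thus $(M(y)f)(s)\le f(s)$ for all $y$. The density $\omega_{\mathcal C}$ is positive near zero, so (8) forces equality on an interval of $y$. By analyticity, equality holds for all $y>0$.

Averaging over $y$ gives $\max f=(M_\infty f)(s)=0$. The same argument applies to $-f$, so $f=0$. Hence $M(x)r_{\bar\pi}=M(x)g=g$ for all $x>0$, and
$$
\max_{k\le T}\|V_k-kg\|=o(T). \tag{9}
$$

**Step 3: There is no slow motion.** By (4) and (9),
$$D(s,a)=\bar k(s)\big(P_ag(s)-g(s)\big)+o(T).$$
Parts 1 and 3 of Lemma B.1 imply $P_ag\le g$ for every action. Let
$$\mathcal B=\{(s,a):P_ag(s)=g(s)\}.$$
Outside $\mathcal B$, we have $D(s,a)\le-\Omega(T)$. Lemma B.1(2) gives
$$
N(s)\pi(a|s)=o(1/T)\qquad\text{for }(s,a)\notin\mathcal B. \tag{10}
$$
In particular, $\bar\pi$ is supported on $\mathcal B$. Since $\mu_{\min}>0$, an episode from any initial state uses a pair outside $\mathcal B$ with probability $o(1/T)$.

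Let $\pi'$ be obtained by conditioning each $\pi(\cdot|s)$ on $\mathcal B$. Then $\pi'\to\bar\pi$. Write $P'=P_{\pi'}$, and use primes for the values of $\pi'$. Coupling the two policies until the first pair outside $\mathcal B$ gives
$$
\max_{t\le T}\|(P')^t-P_\pi^t\|=o(1/T),\qquad\max_{k\le T}\|V_k'-V_k\|=o(1). \tag{11}
$$

From any initial state, with probability tending to one, the episode uses only pairs in $\mathcal B$ and ends in $\mathcal H$. Hence every state has a path of positive probability to $\mathcal H$ through pairs in $\mathcal B$. Let $\sigma$ agree with $\bar\pi$ on $\mathcal H$, and elsewhere choose the first action of a shortest such path.

The recurrent classes of $\sigma$ are exactly the classes $\mathcal C$, and its gain agrees with $g$ on them. Since $P_\sigma g=g$, we get $g_\sigma=P_\sigma^\infty g=g$. Assumption 3.3(b) now gives
$$
(P_aP_\sigma^\infty)(s,\cdot)=P_\sigma^\infty(s,\cdot)\qquad\text{for }(s,a)\in\mathcal B. \tag{12}
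$$
Thus $P'P_\sigma^\infty=P_\sigma^\infty$, and (11) yields $M(x)P_\sigma^\infty=P_\sigma^\infty$ for $0<x\le1$. On the other hand, $\rho_{\mathcal C}P_\sigma^\infty=\rho_{\mathcal C}$ for every class, so $M(x)P_\sigma^\infty=M(x)$. Therefore
$$
M(x)=E=P_\sigma^\infty\qquad(0<x\le1). \tag{13}
$$

**Step 4: The bias stays bounded.** Write $E'=P_{\pi'}^\infty$, $g'=g_{\pi'}$ and $h=h_{\pi'}$. From $P'E=E$ we get $E'E=E$. By (11) and (13),
$$E'-E=E'\big((P')^T-E\big)\to0 .$$
The rank of an idempotent equals its trace, so $E'$ and $E$ eventually have the same rank. Since $E'E=E$, they then have the same range. Hence $g'$ lies in the range of $E$, and (12) gives $P_ag'(s)=g'(s)$ on $\mathcal B$. Also $g'\to g$.

By (2), for $(s,a)\in\mathcal B$,
$$
Q_k'(s,a)-V_k'(s)=r(s,a)-g'(s)+P_ah(s)-h(s)-\big((P_a-P')(P')^{k-1}h\big)(s).
$$
Since $E'h=0$, the last term has absolute value at most $2\|(P')^{k-1}-E'\|\,\|h\|$. The matrix norm is at most two. For each $\epsilon>0$, it tends to zero uniformly over $\epsilon T\le k\le T$. Lemma B.1(3) bounds the weight of the remaining $k$. Together with (11), this gives
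$$
D(s,a)=r(s,a)-g(s)+P_ah(s)-h(s)+o(1+\|h\|)\qquad\text{on }\mathcal B. \tag{14}
$$

Suppose that $\|h\|\to\infty$ along a further subsequence, and that $h/\|h\|\to u$. Then $\|u\|=1$ and $Eu=0$. By (14) and Lemma B.1(1), we have $P_au(s)\le u(s)$ on $\mathcal B$. In particular $P_\sigma u\le u$, so $u\ge P_\sigma^\infty u=0$.

If $P_au(s)\ne u(s)$, then either $(s,a)\notin\mathcal B$, or (14) gives $D(s,a)\to-\infty$. In both cases $N(s)\pi(a|s)\to0$. Telescoping along the episode yields
$$
\mu P_\pi^Tu-\mu u=\sum_{s,a}N(s)\pi(a|s)\big(P_au(s)-u(s)\big)\to0 .
$$
Thus $\mu u=\mu Eu=0$. Since $u\ge0$ and $\mu_{\min}>0$, this forces $u=0$, a contradiction. Hence $h$ is bounded.

**Step 5: Identifying the limit.** Pass to a subsequence with $h\to\bar h$, so that $E\bar h=0$. On $\mathcal B$, (14) and Lemma B.1(1) give
$$D(s,a)\to r(s,a)-g(s)+P_a\bar h(s)-\bar h(s)\le0 .$$
Let $\mathcal B_0\subseteq\mathcal B$ be the set where this limit is zero. By Lemma B.1(2), $N(s)\pi(a|s)\to0$ outside $\mathcal B_0$. The path construction of Step 3 therefore lets us choose $\sigma$ within $\mathcal B_0$. This policy again has $g_\sigma=g$ and $P_\sigma^\infty=E$. The function $\bar h$ solves its bias equations, so $\bar h=h_\sigma$.

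By Assumption 3.3(c), $\mathcal B_0$ contains only the actions of $\sigma$. Thus every $a\ne\sigma(s)$ satisfies
$$
P_ag_\sigma(s)<g_\sigma(s),\quad\text{or}\quad\Big[P_ag_\sigma(s)=g_\sigma(s)\ \text{ and }\ r(s,a)+P_ah_\sigma(s)<g_\sigma(s)+h_\sigma(s)\Big]. \tag{15}
$$
As $\gamma\uparrow1$, the $\gamma$-discounted value of $\sigma$ is $g_\sigma/(1-\gamma)+h_\sigma+o(1)$, by discounted summation of the bias equation. So (15) makes every other action strictly disadvantageous for all $\gamma$ close to one. Hence $\sigma$ is the unique Blackwell optimal policy $\sigma^\star$, and in particular it does not depend on the sequence.

We have shown that every sequence with $T\to\infty$ and $G_T(\pi)\to0$ has a subsequence along which
$$
D(s,\sigma^\star(s))\to0,\qquad\limsup D(s,a)<0\quad\text{for all }a\ne\sigma^\star(s). \tag{16}
$$
At least one such sequence exists, namely a sequence of maximizers of $J_T$.

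**Step 6: Conclusion.** Suppose part 3 failed for all $c$ and $T_0$. Then for each $j$ there would be $T\ge j$ and a policy with gap at most $1/j$ that violates the margin $1/j$. This contradicts (16), so part 3 holds.

Now let $T\ge T_0$ and $G_T(\pi)\le c$. By (5) and part 3,
$$
G_T(\pi)=\sum_{s,a}N(s)\pi(a|s)\big(D(s,\sigma^\star(s))-D(s,a)\big)\ge c\sum_s\sum_{a\ne\sigma^\star(s)}N(s)\pi(a|s).
$$
A critical point must therefore equal $\sigma^\star$, and a critical point exists by compactness. The last sum bounds the probability that $\pi$ ever deviates from $\sigma^\star$ during an episode. Coupling the two policies proves part 2 when $G_T(\pi)\le c$. For larger gaps, part 2 follows from $0\le J_T\le T$.

It remains to bound the regret of $\sigma^\star$. By (15), for a large enough constant $b$, the function $\tilde h=h_{\sigma^\star}+bg$ satisfies $r(s,a)+P_a\tilde h(s)\le g(s)+\tilde h(s)$ for all $(s,a)$. Since also $P_ag\le g$, summing along any strategy gives $J_T^\star\le T\mu g+2\|\tilde h\|$. By (2), $J_T(\sigma^\star)\ge T\mu g-2\|h_{\sigma^\star}\|$. This proves part 1. ∎

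## D Proofs for Proposition 3.3 and Corollaries 4.1–4.2

*Proof of Proposition 3.3.* Write $\tau=\tau_\pi\ge1$ and $\operatorname{sp}(v)=\max v-\min v$. The gain of $\pi$ is a constant $g$. Its bias $h=\sum_{k\ge0}(P_\pi^kr_\pi-g)$ has $\operatorname{sp}(h)\le\tau$. By (2), the difference between $Q_k(s,a)-V_k(s)$ and $r(s,a)-g+P_ah(s)-h(s)$ is at most $\operatorname{sp}(P_\pi^{k-1}h)\le\tau\delta_{k-1}$ in absolute value.

If $t+1\ge T/2$, then $w_t(s)\le2/(\mu_{\min}T)$. Otherwise, monotonicity of $\delta_k$ gives $\delta_{T-t-1}\le2\tau/T$. Hence $\sum_tw_t(s)\delta_{T-t-1}\le4\tau/(\mu_{\min}T)$. By Lemma B.1(1),
$$
r(s,a)+P_ah(s)\le g+\epsilon+h(s),\qquad\epsilon=\frac{G_T(\pi)+4\tau^2/T}{\mu_{\min}} .
$$
Summing along any strategy and comparing with (2) gives $\operatorname{Reg}_T(\pi)\le T\epsilon+\tau$. ∎

*Proof of Corollary 4.1.* The term $\mu P_\pi^tr_\pi$ has $t+1$ factors that are linear in $\pi$. Along a Euclidean unit direction, each has derivative of norm at most $\sqrt A$. The Hessian of $J_T$ therefore has norm at most $A\sum_{t<T}t(t+1)\le L$ on $\Pi$.

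Let $v=\pi_{i+1}-\pi_i$. The vector $\widehat\nabla_i-Lv$ lies in the normal cone of $\Pi$ at $\pi_{i+1}$. Its distance from $\nabla J_T(\pi_{i+1})$ is at most $\xi:=2L\|v\|_2+c_1/9$.

Suppose $\xi<c_1$. Since $\Pi$ has diameter at most $\sqrt{2S}$, we get $G_T(\pi_{i+1})<c$. By Theorem 3.2(3), at each state the partial derivative for $\sigma^\star(s)$ exceeds all others by at least $c\mu_{\min}$. By the normal cone property, every action in the support of $\pi_{i+1}$ has a partial derivative within $\sqrt2\,\xi<c\mu_{\min}$ of the largest. Hence $\pi_{i+1}=\sigma^\star$.

Every step that does not land on $\sigma^\star$ thus has $L\|v\|_2\ge4c_1/9$. Projection gives $\langle\widehat\nabla_i,v\rangle\ge L\|v\|_2^2$, so such a step increases the return by at least
$$
\frac L2\|v\|_2^2-\frac{c_1}9\|v\|_2\ge\frac L4\|v\|_2^2\ge\frac{4c_1^2}{81L}.
$$
Since $0\le J_T\le T$, the iteration bound follows. At $\sigma^\star$, the gradient margin exceeds the estimation error, so the iterates stay there. ∎

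*Proof of Corollary 4.2.* Let $\widetilde J_T$ be the return under the kernel that stays in place with probability $1/2$ and otherwise follows $P$. This kernel satisfies Assumption 3.2, and the perturbed reward satisfies Assumption 3.3 for it almost surely.

Expanding $((I+P_\pi)/2)^t$ and using
$$\sum_{t<T}\Pr[\operatorname{Bin}(t,1/2)=k]=2\Pr[H>k]$$
shows that $\widetilde J_T=2\,\mathbb E_H[J_H]$. Theorem 3.2 now gives a unique critical point, which is Blackwell optimal for the new MDP and hence gain optimal in it. The change of kernel preserves every gain. Up to the common factor $1+\epsilon$, the perturbation adds a number in $[0,\epsilon]$ to every gain. ∎

## E Proof for Theorem 4.3: Critical Points with Linear Regret

A deterministic policy is a strict local maximum whenever $D(s,a)<0$ for every action it does not use. We apply this in parts (a) and (c).

### E.1 Periodicity

There are two states, with $\mu=(9/10,1/10)$. The action *switch* changes the state, and pays $1$ at state 1 and $0$ at state 2. The action *stay* keeps the state and pays $3/4$. Let $\pi$ always switch, and let $T\ge3$ be odd. Then
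$$Q_k(s,\text{stay})-V_k(s)=r(s,\text{stay})-(P_\pi^{k-1}r_\pi)(s),$$
where the last term is the final reward of the current episode.

That final reward is $1$ for episodes starting at state 1, and $0$ for the others. Every episode visits each state $(T\pm1)/2$ times. Thus, at both states,
$$
D(s,\text{stay})\le\frac34-\frac{9(T-1)}{9(T-1)+(T+1)}\le\frac34-\frac9{11}<-0.06 .
$$
The policy is a strict local maximum with return at most $(T+1)/2$, while always staying earns $3T/4$.

Changing each reward by at most $0.01$ changes $D(s,\text{stay})$ by at most $0.02$, and each return by at most $0.01T$. Some such change, within $[0,1]$, satisfies Assumption 3.3. ∎

### E.2 Tied Rewards

We use rewards in $[-1,1]$ and state-dependent action sets. An affine change of rewards and repetition of actions put the example in the form of Section 2.2.

**The core chain.** Fix a large integer $m$. The core consists of a directed track $\alpha$ with $2m$ states and a directed track $\beta$ with $3m$ states. A *tick* advances one state. From the end of a track, a tick leads to the start of the same track with probability $3/4$, and to the start of the other with probability $1/4$. The payoff $\kappa$ is $2$ at the last state of $\alpha$, $-1$ at the last state of $\beta$, and zero elsewhere.

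Let $\ell(s)$ count the states from $s$ to the end of its track, inclusive. If $Y_1=s,Y_2,\dots$ is the chain of ticks, define the vectors
$$Z_k(s)=\mathbb E\Big[\kappa(Y_k)\sum_{i=1}^ke_{Y_i}\Big].$$
A *test* is a pair $(s,j)$ with $s$ in the core and $j\in\{0,2,3,5\}$. Its *delay* is $d(s,j)=9m-\ell(s)-jm\ge m$. With $q_n$ the Poisson$(9m)$ probabilities, put
$$\Gamma_{s,j}=\sum_{k\ge1}q_{k+d(s,j)}Z_k(s).$$

**Lemma E.1.** *For large $m$, the origin lies in the interior of the convex hull of the vectors $\Gamma_{s,j}$.*

*Proof.* Otherwise some $\theta\ne0$ has $\langle\theta,\Gamma_{s,j}\rangle\ge0$ for all tests. Let $\Theta(s)$ be the sum of $\theta$ from $s$ to the end of its track, and normalize so that $\|\Theta\|=1$. Let $u$ and $v$ be the values of $\Theta$ at the starts of $\alpha$ and $\beta$.

The vector $Z_k(s)$ vanishes unless $k=\ell(s)+im$ for an integer $i\ge0$. Put $a_i(s)=\langle\theta,Z_{\ell(s)+im}(s)\rangle$, so that $|a_i(s)|\le2(1+i)$. Then
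$$\langle\theta,\Gamma_{s,j}\rangle=\sum_{i\ge0}q_{(9+i-j)m}\,a_i(s).$$
Isolating the term $i=j$ shows that every test satisfies
$$a_j(s)\ge-\epsilon_m,\qquad\epsilon_m:=\frac{2}{q_{9m}}\sum_{|n-9m|\ge m}nq_n .$$
We have $\epsilon_m\to0$, since the sum is exponentially small in $m$ and $q_{9m}$ has order $m^{-1/2}$.

Enumerating the next one or two tracks gives
$$
\begin{aligned}
s\in\alpha:&\quad a_0=2\Theta(s),&&a_3=-\tfrac14(\Theta(s)+v),&&a_5=-\tfrac1{16}(\Theta(s)+u+v),\\
s\in\beta:&\quad a_0=-\Theta(s),&&a_2=\tfrac12(\Theta(s)+u),&&a_5=\tfrac5{16}(\Theta(s)+u+v).
\end{aligned}
$$
At the two starting states, these inequalities say, up to errors $O(\epsilon_m)$, that
$$u\ge0,\qquad v\le0,\qquad 2u+v\le0,\qquad u+2v\ge0 .$$
Since $3u=2(2u+v)-(u+2v)$ and $3v=2(u+2v)-(2u+v)$, we get $|u|,|v|=O(\epsilon_m)$. The first two entries in each row then give $|\Theta(s)|=O(\epsilon_m)$ for all $s$, with an absolute constant. This contradicts $\|\Theta\|=1$ for large $m$. ∎

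**The MDP.** Fix such an $m$. The MDP has three kinds of states.

- There are two copies of the core, with states $s^+$ and $s^-$ and payoffs $\kappa(s)$ and $-\kappa(s)$.
- For each test $(s,j)$, there is a line of $d(s,j)$ states with zero payoff. Its last tick leads to $s^+$ or $s^-$ with equal probability.
- There are $n_0$ selector states. Each has one action per test, which pays zero and leads to the start of that test's line.

Every core or line state has two actions. The action *wait* stays in place and pays zero. The action *go* pays half the state's payoff, and ticks with probability $1/2$, staying in place otherwise. The initial distribution is uniform. Selector states are transient and all other states have self-loops, so Assumption 3.2 holds.

**The critical point.** Let $T>18m$ and $p=9m/T$. Play *go* with probability $2p$ at every core and line state, and use one distribution $\omega$ over tests at all selectors. The two copies of the core have opposite values. Hence all values and advantages at line and selector states are zero.

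It remains to make the derivative of $J_T$ vanish with respect to the logarithm of each core state's tick probability. The derivatives in the two copies are opposite, so we consider only the positive copy.

Condition on the sequence of states visited by ticks. The probability that the $k$-th tick occurs within $T$ steps is a symmetric function of the $k$ successive tick probabilities. When all of them equal $p$, it is $\Pr[\operatorname{Bin}(T,p)\ge k]$. Moreover,
$$p\,\frac{d}{dp}\Pr[\operatorname{Bin}(T,p)\ge k]=k\Pr[\operatorname{Bin}(T,p)=k].$$
Each occurrence of a state therefore contributes $\Pr[\operatorname{Bin}(T,p)=k]$ to the logarithmic derivative. The vector of derivatives on the positive copy is
$$
\frac1S\Big(\frac{n_0}2\sum_{s,j}\omega(s,j)\,\Gamma_{s,j}^{(T)}+b_T\Big). \tag{17}
$$
Here $\Gamma_{s,j}^{(T)}$ is defined like $\Gamma_{s,j}$, with $\operatorname{Bin}(T-1,p)$ in place of the Poisson law. The vector $b_T$ collects the episodes that start at core or line states. It does not depend on $n_0$ or $\omega$, and it is bounded in $T$ because the expected number of ticks is $9m$.

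The binomial laws converge to the Poisson law and have bounded second moments, so $\Gamma_{s,j}^{(T)}\to\Gamma_{s,j}$. By Lemma E.1, for all large $T$ the convex hull of the $\Gamma_{s,j}^{(T)}$ contains a fixed ball about the origin. Choose $n_0$, independently of $T$, so that $-2b_T/n_0$ lies in this ball. Then for every large $T$ some $\omega$ makes (17) zero, and the policy is a critical point.

Its return is at most $18m$. In the core chain the two tracks are completed equally often in the long run, and their payoffs sum to one. Always playing *go* in the positive copy and *wait* at all other core and line states therefore earns $\Omega(T)$. ∎

### E.3 No Uniform Episode Length

The states are $x,y,z$, and $\mu$ is uniform. Put $\eta'=\eta/2$. The action *wait* pays $0$ at $x$, $2\eta'/3$ at $y$, and $\eta'$ at $z$. It keeps the state, except that $x$ moves to $z$ with probability $4/T$.

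The action *go* always pays $1$. With probability $1-\epsilon$ it makes the move $x\to y$, $y\to x$ or $z\to y$. Otherwise it moves to a uniformly random state. Assumption 3.2 holds for $T>4$, and the diameter is at most $3/\epsilon$.

Let $\pi$ always wait. Uniformly in $u=k/T\in[0,1]$,
$$
\frac{V_k(x)-V_k(y)}{\eta'T}\to\phi(u):=\frac u3-\frac{1-e^{-4u}}4,\qquad V_k(z)-V_k(y)=\frac{\eta'k}{3} .
$$
As $T\to\infty$, the weights on the remaining fraction $u$ become uniform at $y$, and proportional to $e^{4u}$ at $x$. Direct integration gives
$$
\int_0^1\phi(u)\,du=-\frac1{48}-\frac{e^{-4}}{16}<0,\qquad\int_0^1e^{4u}\phi(u)\,du=\frac13>0 .
$$
Thus $y$ judges $x$ to be worse, and $x$ judges $y$ to be worse. At $z$, Lemma B.1(3) gives $\bar k(z)\ge T/24$.

All values lie in $[0,\eta'T]$. Hence, for an absolute constant $c_0>0$ and all large $T$, every state satisfies
$$D(s,\text{go})\le-(c_0-\epsilon)\eta'T+2 .$$
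Take $\epsilon=c_0/2$. For large $T$, the policy is a strict local maximum with return at most $\eta T/2$, while always playing *go* earns $T$. A sufficiently small perturbation of the rewards within $[0,1]$ enforces Assumption 3.3, preserves the strict inequalities, and leaves the regret at least $(1-\eta)T$. ∎
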